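# A Short Proof that Conditional Effects Cannot be Compiled Away with Linear Plan Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nebel (2000a) proved that no compilation scheme removes conditional effects from propositional planning domains while letting plans grow only linearly. Such a scheme must produce domains of polynomial size, and it may translate initial states and goals by modular, polynomial-time functions. These translations are the difficult part of the original proof, which controls them by an iterated selection of infinite sets of atoms and a case analysis. We give a short, finite proof of the same theorem. The idea is to translate the goals first and then to fix at most one atom of the initial state for each literal that can vary in the translated goals. The argument also shows that one operator with $n$ conditional effects can force $\Omega(n/\log n)$ steps after compilation. A small change shows that only the goal translation has to be modular and polynomial-time computable.

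## 1. Introduction

Conditional effects are among the most common extensions of basic STRIPS (Fikes & Nilsson, 1971), and there are two standard ways to remove them. The first enumerates the combinations of effects that can fire together, which keeps plans short but may create exponentially many operators (Gazen & Knoblock, 1997). The second executes the effects one after another, which keeps the domain small but lengthens plans by a polynomial factor (Nebel, 2000a; Gerevini, Percassi, & Scala, 2024). Nebel (2000a, Theorem 11 and Corollary 12) showed that no *compilation scheme* achieves polynomial domain size and linear plan growth together. This theorem is our subject.

Nebel's proof rests on a count. A single operator that copies $n$ truth values solves exponentially many instances, whereas a compiled domain has only polynomially many plans of constant length. Two instances must therefore share a plan. Since this plan is unconditional, one expects it to reach a wrong goal from one of the two initial states.

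The last step is easy if initial states and goals are left untranslated. As Nebel points out, it remains easy if their translations are *local*, meaning that the translations of different atoms do not overlap. A compilation scheme need not be local, however, and its translations may even do the copying themselves (see Example 2). To cover the general case, Nebel defines six kinds of *universal literals* and a notion of *quasi-locality*. His Lemma 10 then finds atoms on which the translations are quasi-local by repeatedly passing to infinite subsets, and a case analysis deals with the universal literals that remain. Other accounts of the framework are given by Nebel (1999, 2000b) and in lecture notes by Helmert and Nebel (2007). The short argument we recall from these notes is the count without translations. We know of no earlier proof for the general definition that avoids the lemma.

We avoid it by changing the order of the choices. The translations do not see the operators, so we can choose the goal atoms first and decide later which atoms are copied to them. The translated goals can differ only within a small set $T$ of literals. Whether a given literal of $T$ occurs in the translated initial state is a *disjunction* of source literals, and a disjunction can be made constant by fixing at most one atom. We do this for every literal of $T$ and copy from $n$ atoms that are still free.

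The copying operator, the count of plans, and the attempt to reach a wrong goal are adapted from Nebel's proof. Fixing one input to make a disjunction constant is familiar from gate elimination in circuit complexity (Wegener, 1987), and the final exchange of goals is a fooling-set argument (Kushilevitz & Nisan, 1997). Our contribution is the choice of instances that lets this argument apply to all compilation schemes. No earlier result is used in the proofs.

Sections 2 and 3 recall the planning formalisms and the definition of a compilation scheme. Section 4 contains the proof. Section 5 adds two refinements, which are not needed for the theorem, and Section 6 discusses the outcome.

## 2. Propositional Planning Formalisms

We use the definitions and notation of Nebel (2000a). Atoms come from a countably infinite supply. For a finite set $\Sigma$ of atoms, the set $\widehat{\Sigma}$ of **literals** contains these atoms, their negations, and the constants $\top$ and $\bot$. We write $\neg L$ for the element-wise negation of a set $L$ of literals. A **state specification** is a set $S \subseteq \widehat{\Sigma}$. It is **consistent** if it has a model and **complete** if it mentions every atom of $\Sigma$.

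An **operator** $o = \langle \mathit{pre}, \mathit{post} \rangle$ consists of a set of precondition formulae and a set of **conditional effects** $\Gamma \Rightarrow L$, where $\Gamma$ is a set of formulae and $L$ a set of literals. Its **active effects** in $S$ are

$$A = \bigcup \{ L \mid (\Gamma \Rightarrow L) \in \mathit{post},\ S \models \Gamma \}.$$

Applying $o$ to $S$ gives $(S - \neg A) \cup A$, provided that $S$ and $A$ are consistent, $S \models \mathit{pre}$, and no model of $S$ activates an effect outside $A$. Otherwise it gives the inconsistent specification $\bot$. The last proviso always holds for complete $S$. The outcome of applying a sequence $\Delta$ of operators to $S$ is written $\mathit{Res}(S,\Delta)$.

A **domain structure** $\Xi = \langle \Sigma, \mathbf{O} \rangle$ consists of finitely many atoms and operators. An **instance** $\Pi = \langle \Xi, \mathbf{I}, \mathbf{G} \rangle$ adds an initial state specification and a goal, both subsets of $\widehat{\Sigma}$. A sequence $\Delta$ over $\mathbf{O}$ is a **plan** for $\Pi$ if $\mathit{Res}(\mathbf{I},\Delta)$ is consistent and entails $\mathbf{G}$. The size of a plan is its number of steps. Other sizes refer to a reasonable encoding, in which the first $r$ atoms of the supply take space polynomial in $r$. Atoms may thus be counted as single symbols or written with binary indices.

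In basic STRIPS, denoted $\mathcal{S}$, initial state specifications are complete, preconditions are atoms, and operators are **unconditional**, i.e., all effect conditions are $\top$. Subscripts add incomplete specifications ($\mathcal{I}$), conditional effects ($\mathcal{C}$), and literals ($\mathcal{L}$) or boolean formulae ($\mathcal{B}$) as conditions. We write $\mathcal{X} \sqsubseteq \mathcal{Y}$ if $\mathcal{Y}$ allows everything that $\mathcal{X}$ does. Within this family, $\mathcal{S}_{\mathcal{C}}$ is the least formalism with conditional effects, and $\mathcal{S}_{\mathcal{BI}}$ is the greatest one without them.

**Example 1** *For distinct atoms $p_1,\ldots,p_n,q_1,\ldots,q_n$, the **copying operator** is*

$$\mathsf{copy} = \langle \emptyset,\ \{ p_1 \Rightarrow q_1, \ldots, p_n \Rightarrow q_n \} \rangle.$$

*It belongs to $\mathcal{S}_{\mathcal{C}}$. From a complete, consistent specification in which all $q_j$ are false, one application makes $q_j$ true exactly when $p_j$ is true. Further applications change nothing.*

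The only property of unconditional operators that we need is that they treat each literal separately.

**Proposition 1** *Let $\Delta$ be a sequence of unconditional operators such that $\mathit{Res}(S_1,\Delta)$ and $\mathit{Res}(S_2,\Delta)$ are consistent. If a literal belongs to both or neither of $S_1$ and $S_2$, then it is entailed by both or neither of the two results.*

**Proof.** Since inconsistency persists, no step fails in either run. Each step therefore removes and adds the same literals in both runs, so the literal belongs to both results or to neither. A consistent specification entails a literal other than $\top$ exactly when it contains that literal. ■

## 3. Compilation Schemes

Consider a tuple of functions $\mathbf{f} = \langle f_\xi, f_i, f_g, t_i, t_g \rangle$ that maps each $\mathcal{X}$-instance $\Pi = \langle \Xi, \mathbf{I}, \mathbf{G} \rangle$ with atoms $\Sigma$ to the $\mathcal{Y}$-instance

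$$F(\Pi) = \langle f_\xi(\Xi),\ f_i(\Xi) \cup t_i(\Sigma,\mathbf{I}),\ f_g(\Xi) \cup t_g(\Sigma,\mathbf{G}) \rangle.$$

Following Nebel (2000a, Section 3.2), we call $\mathbf{f}$ a **compilation scheme** from $\mathcal{X}$ to $\mathcal{Y}$ if it meets three requirements.

1. $\Pi$ has a plan exactly when $F(\Pi)$ has one.

2. The **state-translation functions** $t_i$ and $t_g$ are polynomial-time computable and **modular**. The latter means that for $x \in \{i,g\}$, $\Sigma = \Sigma_1 \cup \Sigma_2$, and consistent $S \subseteq \widehat{\Sigma}$,
$$t_x(\Sigma,S) = t_x(\Sigma_1, S \cap \widehat{\Sigma_1}) \cup t_x(\Sigma_2, S \cap \widehat{\Sigma_2}).$$

3. The values $f_\xi(\Xi)$, $f_i(\Xi)$, and $f_g(\Xi)$ have size polynomial in the size of $\Xi$. These three functions need not be computable.

The scheme **preserves plan size linearly** if there are constants $c$ and $k$ such that, whenever $\Pi$ has a plan with $s$ steps, $F(\Pi)$ has one with at most $cs + k$ steps.

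The next example shows why the atoms of the copying operator cannot be chosen without regard to the scheme.

**Example 2** *Suppose the pairs $(p_j,q_j)$ are fixed in advance. Let $t_i(\Sigma,\mathbf{I})$ consist of the positive literals of $\mathbf{I}$ together with $q_j$ for each $p_j \in \mathbf{I}$, and let $t_g(\Sigma,\mathbf{G}) = \mathbf{G}$. Both functions are modular. For complete, consistent $\mathbf{I}$, a set $\mathbf{G}$ of atoms can be achieved with $\mathsf{copy}$ exactly when $t_g(\Sigma,\mathbf{G}) \subseteq t_i(\Sigma,\mathbf{I})$. For these instances, the compiled domain needs no operators at all.*

## 4. The Impossibility of Linear Plan Growth

We will construct $2^n$ instances whose translated goals agree *outside* a set $T$ and whose translated initial states agree *inside* $T$. An unconditional plan for two of them would then also work with their goals exchanged.

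**Theorem 2** *Let $\mathcal{S}_{\mathcal{C}} \sqsubseteq \mathcal{X}$ and $\mathcal{Y} \sqsubseteq \mathcal{S}_{\mathcal{BI}}$. No compilation scheme from $\mathcal{X}$ to $\mathcal{Y}$ preserves plan size linearly.*

**Proof.** Let $\mathbf{f}$ be a compilation scheme from $\mathcal{X}$ to $\mathcal{Y}$. Let $Q = \{q_1,\ldots,q_n\}$ be the first $n$ atoms, put

$$T = t_g(Q,Q) \cup t_g(Q,\emptyset),$$

and let $\Sigma$ be the first $2n + |T|$ atoms. Below, $J$ and $K$ range over subsets of $\{1,\ldots,n\}$.

*Step 1: The goals.* Let $\mathbf{G}_J = \{ q_j \mid j \in J \}$. By modularity,

$$t_g(\Sigma,\mathbf{G}_J) = t_g(\mathbf{G}_J,\mathbf{G}_J) \cup t_g(Q - \mathbf{G}_J,\emptyset) \cup t_g(\Sigma - Q,\emptyset),$$

and the first two terms are subsets of $t_g(Q,Q)$ and $t_g(Q,\emptyset)$, respectively. Hence

$$t_g(\Sigma,\mathbf{G}_J) - T \ \text{ does not depend on } J. \tag{a}$$

*Step 2: The initial states.* Say that a source literal $\lambda \in \{p,\neg p\}$ *supplies* $l$ if $l \in t_i(\{p\},\{\lambda\})$. Start with $B = \neg Q$, and call an atom of $\Sigma$ *free* while it does not occur in $B$. For each $l \in T$ in turn, if some literal over a free atom supplies $l$, add one such literal to $B$. At least $n$ atoms remain free. Name $n$ of them $p_1,\ldots,p_n$, add the negations of the others to $B$, and define the complete, consistent specifications

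$$\mathbf{I}_J = B \cup \{ p_j \mid j \in J \} \cup \{ \neg p_j \mid j \notin J \}.$$

By modularity, $l \in t_i(\Sigma,\mathbf{I}_J)$ exactly when a member of $\mathbf{I}_J$ supplies $l$. The $p_j$ were free throughout, so each $l \in T$ is supplied by a member of $B$ or else by none of the literals $p_j, \neg p_j$. Hence

$$t_i(\Sigma,\mathbf{I}_J) \cap T \ \text{ does not depend on } J. \tag{b}$$

*Step 3: No plan is shared.* Let $\Xi = \langle \Sigma, \{\mathsf{copy}\} \rangle$, with the effects $p_j \Rightarrow q_j$ of Example 1. The instance $\langle \Xi, \mathbf{I}_J, \mathbf{G}_K \rangle$ has a one-step plan if $K \subseteq J$ and no plan otherwise. Write $\langle \Xi', \mathbf{I}'_J, \mathbf{G}'_K \rangle$ for its image under $F$. Since $f_i(\Xi)$ and $f_g(\Xi)$ are fixed, the sets $\mathbf{G}'_K$ agree outside $T$ by (a), and the sets $\mathbf{I}'_J$ agree inside $T$ by (b).

For each $J$, let $\Delta_J$ be a shortest plan from $\mathbf{I}'_J$ to $\mathbf{G}'_J$. Suppose $\Delta_J = \Delta_K = \Delta$, and let $l \in \mathbf{G}'_K$.

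- If $l \notin T$, then $l \in \mathbf{G}'_J$, so $\mathit{Res}(\mathbf{I}'_J,\Delta) \models l$.
- If $l \in T$, then $\mathbf{I}'_J$ and $\mathbf{I}'_K$ agree on $l$. Since $\mathit{Res}(\mathbf{I}'_K,\Delta) \models l$, Proposition 1 gives $\mathit{Res}(\mathbf{I}'_J,\Delta) \models l$.

Thus $\Delta$ is a plan from $\mathbf{I}'_J$ to $\mathbf{G}'_K$, and requirement 1 yields $K \subseteq J$. By symmetry, $J = K$. The $2^n$ plans $\Delta_J$ are therefore distinct.

*Step 4: Counting.* If $\Xi'$ has $m$ operators and the longest $\Delta_J$ has $\ell$ steps, it follows that

$$2^n \le (m+1)^{\ell}. \tag{c}$$

Because $t_g$ runs in polynomial time, $|T|$ is polynomially bounded in $n$. So is the size of $\Xi$, and by requirement 3, so is $m$. If $\mathbf{f}$ preserved plan size linearly, we would have $\ell \le c + k$ for every $n$, contradicting (c) for large $n$. ■

The case $\mathcal{X} = \mathcal{S}_{\mathcal{LIC}}$, $\mathcal{Y} = \mathcal{S}_{\mathcal{BI}}$ is Nebel's Theorem 11. The remaining cases are his Corollary 12, which he derives with the help of compilation schemes between the formalisms with conditional effects. We do not need those schemes, because our instances already belong to $\mathcal{S}_{\mathcal{C}}$.

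## 5. Two Refinements

### 5.1 How Much Plans Must Grow

Inequality (c) was obtained without any assumption on plan size. It therefore gives a lower bound for every scheme.

**Corollary 3** *Let $\mathbf{f}$ be a compilation scheme from $\mathcal{X}$ to $\mathcal{Y}$, where $\mathcal{S}_{\mathcal{C}} \sqsubseteq \mathcal{X}$ and $\mathcal{Y} \sqsubseteq \mathcal{S}_{\mathcal{BI}}$. There are $\mathcal{S}_{\mathcal{C}}$-instances $\Pi_n$ of size polynomial in $n$, each with one operator, $n$ conditional effects, and a one-step plan, such that every plan for $F(\Pi_n)$ has $\Omega(n/\log n)$ steps.*

**Proof.** Take $\Pi_n = \langle \Xi, \mathbf{I}_J, \mathbf{G}_J \rangle$ for a set $J$ whose plan $\Delta_J$ is longest. By (c), $\ell \ge n/\log_2(m+1)$, and $m$ is polynomially bounded in $n$. ■

The instances used here can give no better bound. Divide $\{1,\ldots,n\}$ into $O(n/\log n)$ groups of at most $\lceil \log_2 n \rceil$ indices. For every subset $J$ of a group, introduce an unconditional operator that requires $\{p_j \mid j \in J\}$ and adds $\mathbf{G}_J$. These $O(n^2)$ operators achieve the same positive goals as $\mathsf{copy}$ from every complete specification, using at most one step per group.

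### 5.2 Arbitrary Translations of the Initial State

Nebel (2000a, Section 7) asks whether non-modular state-translation functions would make compilation schemes more powerful. Our proof uses the modularity of $t_i$ only in Step 2, and this step can be replaced by a pigeonhole argument.

**Theorem 4** *Theorem 2 remains true if $t_i$ is allowed to be an arbitrary function of $\Sigma$ and $\mathbf{I}$, with all other requirements on compilation schemes, including those on $t_g$, unchanged.*

**Proof.** Define $Q$ and $T$ as before and put $b = |T| + 1$. Let $\Sigma$ be the first $n(b+1)$ atoms, and divide $\Sigma - Q$ into $b$ blocks of $n$ atoms. Step 1 is unaffected.

View the $2^{nb}$ truth assignments to $\Sigma$ that make all of $Q$ false as complete specifications $\mathbf{I}$, and sort them by the value of $t_i(\Sigma,\mathbf{I}) \cap T$. Some class has at least $2^{nb - |T|} > (2^{n-1})^b$ members. A member is determined by its restrictions to the $b$ blocks. Hence, on some block $\{p_1,\ldots,p_n\}$, the members of this class have more than $2^{n-1}$ different restrictions.

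For more than $2^{n-1}$ sets $J$, we can therefore pick a member $\mathbf{I}_J$ of the class in which $p_j$ is true exactly for $j \in J$. These specifications satisfy (b), and Step 3 applies to them unchanged. Step 4 now gives $2^{n-1} < (m+1)^{\ell}$, with $m$ polynomially bounded in $n$. Again $\ell$ cannot be bounded by a constant. ■

## 6. Summary and Discussion

We have reproved Nebel's theorem on conditional effects for his general definition of compilation schemes. Universal literals, quasi-locality, and the selection of infinite sets of atoms are replaced by one pass through the finite set $T$. The proof uses only the first $2n + |T|$ atoms, so the size of the hard domain stays under control even when the lengths of atom names are counted.

The proof also shows which assumptions are used. Of the target formalism, we need only Proposition 1, so the form of its preconditions is irrelevant. Of the initial-state translation, Theorem 4 needs only that it does not see the operators. The restrictions on the goal translation serve to confine the differences between translated goals to a small set that is known before the copied atoms are chosen. Our argument does not decide whether the theorem still holds when the goal translation is non-modular as well.
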